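# Transitive Roles in DL-Safe Rules: Unconditional Limits on Rewriting Expressive Description Logics into Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmetaj, Ortiz and Šimkus rewrote a class of $\mathcal{ALCHOI}$ ontology-mediated queries into Datalog with stable negation in polynomial time. They pointed to three extensions: transitive roles, DL-safe rules and number restrictions. We show that the three cannot be combined if rules may mention transitive roles.

For $\mathcal{SOIF}$ we construct queries of size polynomial in $n$, with one transitivity axiom and one rule, whose rewritings all have size $2^{\Omega(n)}$. This is tight up to a polynomial in the exponent: every $\mathcal{SOIQ}$ query with DL-safe rules has an exponential rewriting with stable negation. If role inclusions are added, a fixed $\mathcal{SHOIF}$ query has coNExpTime-complete data complexity and no rewriting of any size.

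The lower bounds hold for non-disjunctive programs with stable negation and for positive disjunctive programs, in both cases with constants, inequality and unbounded arity. They need neither closed predicates nor a complexity assumption. As a by-product, OWL 2 DL consistency is NExpTime-hard in data complexity when the data may contain negative assertions on transitive properties.

## 1 Introduction

An *ontology-mediated query* (OMQ) combines a database query with background knowledge, usually written in a Description Logic (DL). A *rewriting* of it is a program that returns the same answers on every dataset.

Ahmetaj, Ortiz and Šimkus [1] showed that rewritings can be small even for expressive DLs. Their translation from $\mathcal{ALCHOI}$ with closed predicates into Datalog with stable negation takes polynomial time. They remark that it extends to transitive roles and to DL-safe rules, and they ask about number restrictions. That question has since been answered positively [7, 11].

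The obstacle identified in [1] to going further is combined complexity: a query language that is harder than Datalog cannot be translated into it efficiently. This obstacle does not arise when the three extensions are used together, since answering queries stays in coNExpTime. The combination is also natural. Let $\mathsf{requires}$ be transitive, and take the axiom and rule

$$\mathsf{Advanced}\sqsubseteq\exists\mathsf{requires}.\exists\mathsf{requires}.(\{\mathit{logic}\}\sqcup\{\mathit{algebra}\}),$$
$$\mathsf{conflict}\leftarrow\mathsf{requires}(x,y),\ \mathsf{excludes}(x,y).$$

If the data say that an advanced course excludes both *logic* and *algebra*, then a conflict is certain. The variables of the rule range over named courses only, but the path between them may pass through unnamed ones.

We show that rules of this form are enough to prevent polynomial rewritings. Our targets are the two used in [1]: non-disjunctive programs with stable negation (Datalog$^\neg$) and positive disjunctive programs (Datalog$^\vee$). There are three contributions.

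- We construct $\mathcal{SOIF}$ OMQs of size polynomial in $n$ whose rewritings into either target have size greater than $2^{n/3}$, for all large $n$ (Theorem 1). Each has one transitivity axiom and one rule. Deleting that axiom restores polynomial rewritability into Datalog$^\neg$.
- We show that every $\mathcal{SOIQ}$ OMQ with DL-safe rules has a Datalog$^\neg$ rewriting of exponential size (Theorem 2). This language is therefore no harder than Datalog$^\neg$ in data or combined complexity, and yet exponentially more succinct.
- With role inclusions and a fixed number of transitive roles, we construct a single OMQ whose data complexity is coNExpTime-complete. It has no rewriting into either target (Theorem 3). The key step is a fixed open-world TBox in which the data can force a concept to be closed.

Role atoms in DL-safe rules are often restricted to simple roles, so that transitivity can be eliminated. Our lower bounds concern rules without this restriction, and they show what it costs to lift it.

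### 1.1 Related Work

**Query rewriting.** The polynomial translation of [1] was extended to $\mathcal{ALCHOIF}$ [7] and $\mathcal{ALCHOIQ}$ [11], both with closed predicates. The lower bounds in [1] depend on complexity assumptions, as does the exponential bound of [3] for monadic disjunctive Datalog. Unconditional exponential bounds are known for OWL 2 QL, but for much weaker targets, and they disappear when two constants and equality are available [8]. We know of no earlier unconditional superpolynomial bound against unrestricted Datalog$^\neg$ for a rewritable OMQ language in coNExpTime.

**Data complexity.** Satisfiability in two-variable logic with counting is in NP in data complexity [17]. With the elimination of complex role inclusions [9], this gives the NP bound usually quoted for $\mathcal{SROIQ}$. Bednarczyk [2] proves an NP bound for $\mathcal{ZOIQ}$ over quasi-forests. Neither argument covers $\mathcal{SHOIF}$ with negative assertions on transitive roles. OWL 2 permits such assertions [21], and we show that the NP bound then fails.

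**Techniques.** Enforcing a torus by counting is due to Tobies [20], and generating trees with a transitive relation goes back to Ladner [10]. Queries that compare the leaves of such trees appear in [12, 14]. Our diagonal argument adapts that of Fortnow and Santhanam [6]. Section 5.1 follows Pratt-Hartmann's method of star types [16, 17]. The closest relative of Section 6 is Rudolph's undecidability proof for two-way regular path queries in $\mathcal{ALCOIF}$ [18]. Our rules constrain only paths between named individuals, so our problems remain decidable.

### 1.2 Organization

Sections 2 and 3 fix the logics and queries. Section 4 proves the exponential lower bound and Section 5 the upper bound. Section 6 treats role inclusions, and Section 7 concludes.

## 2 DL Preliminaries

**Syntax.** A *role* is a role name or its inverse. Concepts are built from concept names, $\top$ and nominals $\{a\}$ using Boolean operators, $\exists r.C$, $\forall r.C$, ${\geq}j\,r.C$ and ${\leq}j\,r.C$. Numbers may be written in binary.

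A $\mathcal{SHOIQ}$ TBox contains concept inclusions, role inclusions and transitivity axioms. A role is *simple* if it has no transitive subrole, itself included. Only simple roles may occur in number restrictions. The logic $\mathcal{SOIQ}$ has no role inclusions. In $\mathcal{SHOIF}$ and $\mathcal{SOIF}$, counting is limited to declaring simple roles functional.

**Semantics.** Interpretations are as usual and may be infinite. As in [1], individuals denote themselves. Our lower bounds also hold without this assumption, and over finite models, because their proofs construct finite models and never assume that names are distinct.

**Tilings.** A *tiling system* is a finite set of tiles with two binary relations $H_1,H_2$. Let $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$. An *$S$-tiling with initial row* $\omega=\delta_0\cdots\delta_{h-1}$, where $1\le h\le S$, assigns tiles to $\mathbb Z_S^2$ so that $(j,0)$ has tile $\delta_j$ and the tiles at $z$ and $z+\mathbf e_d$ are always related by $H_d$. We use the following form of [4, Theorem 6.1.2].

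**Proposition 1.** *For every nondeterministic Turing machine $U$ there are a tiling system, a polynomial-time map $x\mapsto\omega(x)$ and a polynomial $\gamma$ with the following property. If all runs of $U$ on $x$ halt within $T\ge|x|$ steps and $S\ge\gamma(T)$, then $|\omega(x)|\le S$, and $U$ accepts $x$ iff there is an $S$-tiling with initial row $\omega(x)$.*

## 3 Ontology-Mediated Queries

**Definition 1.** An *OMQ* $Q$ consists of a TBox $\mathcal T$, a finite set of positive, constant-free, possibly disjunctive Datalog rules, and a predicate $\mathsf{goal}$. Rules may use concept names, role names and further predicates. An *ABox* $\mathcal A$ is a finite set of facts over the predicates of $Q$ other than $\mathsf{goal}$.

Let $\mathsf{Ind}$ be the set of individuals in $\mathcal T$ and $\mathcal A$. A tuple $\vec a$ over $\mathsf{Ind}$ is a *certain answer* if $\mathsf{goal}(\vec a)$ holds in every model of $\mathcal T$, $\mathcal A$ and the instances of the rules over $\mathsf{Ind}$.

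Instantiating rules only over $\mathsf{Ind}$ is the DL-safe semantics [13].

**Definition 2.** A program $P$ is a *rewriting* of $Q$ if, for every ABox $\mathcal A$, the certain answers are the tuples $\vec a$ over $\mathsf{Ind}$ such that $\mathsf{goal}(\vec a)$ is in every stable model of $P\cup\mathcal A$. Programs may use constants and $\neq$. Sizes are lengths of binary encodings.

Suppose that $\mathsf{goal}$ is nullary. A *witness* for $P$ and $\mathcal A$ is a stable model of $P\cup\mathcal A$ without $\mathsf{goal}$ if $P$ is in Datalog$^\neg$, and any Herbrand model without $\mathsf{goal}$ if $P$ is in Datalog$^\vee$. In both cases, $P$ rejects $\mathsf{goal}$ iff a witness exists. If $P$ has size $s$, grounding shows that a witness can be written down and checked in time $(|\mathcal A|+s)^{O(s)}$. Both targets are thus in coNP in data complexity and in coNExpTime in combined complexity.

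**Proposition 2.** *Deciding certain answers to $\mathcal{SHOIQ}$ OMQs is in coNExpTime in combined complexity.*

*Proof.* Guess the true atoms over $\mathsf{Ind}$. Check that they include $\mathcal A$, satisfy the rules and omit $\mathsf{goal}(\vec a)$. There are only polynomially many literals over concept and role names. Nominals express them as inclusions; for instance, $\neg r(a,b)$ becomes $\{a\}\sqsubseteq\forall r.\neg\{b\}$. They also express that individuals are distinct. It remains to test $\mathcal{SHOIQ}$ satisfiability, which is in NExpTime [16, 20]. ∎

For the lower bounds it is convenient to use *signed ABoxes*. These may also contain $\neg A(a)$ for a concept name $A$, and $\neg t(a,b)$ for a transitive role $t$. In the latter case we say that the ABox *forbids* $(a,b)$ for $t$.

Given $\mathcal T$, let $Q_{\mathcal T}$ be the OMQ that adds an axiom $\overline A\sqsubseteq\neg A$ for each concept name $A$, and for each transitive role name $t$ the rule

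$$\mathsf{goal}\leftarrow t(x,y),\ f_t(x,y). \tag{1}$$

Here $\overline A$ and $f_t$ are fresh. Given a signed ABox $\mathcal B$, let $\mathcal B^+$ replace $\neg A(a)$ by $\overline A(a)$ and $\neg t(a,b)$ by $f_t(a,b)$.

**Lemma 1.** *$(\mathcal T,\mathcal B)$ has a model iff $\mathsf{goal}$ is not certain for $Q_{\mathcal T}$ over $\mathcal B^+$.*

*Proof.* Given a model of $(\mathcal T,\mathcal B)$, interpret the fresh predicates exactly as asserted. Then no rule fires. Conversely, a model without $\mathsf{goal}$ satisfies all negative assertions of $\mathcal B$. ∎

The body of (1) can equally be read as a Boolean conjunctive query. Declaring $f_t$ closed does not change its answers, and makes it c-safe in the sense of [1].

## 4 An Exponential Lower Bound

Fix a tiling system and $n\ge1$. Put $m=2^n$ and $S=2^m$. We build a TBox $\mathcal T_n$ of polynomial size that describes $S$-tilings with the help of only $2^{O(n)}$ assertions. The address of a cell has $2m$ bits, too many to store in concept names. It is instead given by the set of individuals that the cell reaches along a transitive role $t$.

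In this section and in Section 6, the indices $p,q,u,b$ range over $\{0,1\}$ and $c,d$ over $\{1,2\}$. We write $\bar p=1-p$.

### 4.1 The TBox and the Data

**Counters.** A *counter* consists of a concept name $Z$, concept names that give each element of $Z$ a $j$-bit value, a nominal, and one or two inverse-functional roles. Its axioms say that:

- an element of $Z$ with value $0$ is the nominal;
- any other element of $Z$ has a successor in $Z$, along one of the roles, whose value is smaller by one.

The usual bitwise axioms express this in size polynomial in $j$. By induction on $v$, at most one element has value $v$ if there is one role, and at most $2^v$ do if there are two.

The TBox $\mathcal T_n$ has two counters over disjoint vocabularies. The first has two roles and $n+2$ bits. Disjoint concepts $\mathsf{Cell}_0$ and $\mathsf{Cell}_1$ are required to lie in it with value $2m$. Hence there are at most $S^2$ *cells*. Tiles are concept names, and every cell is required to have exactly one.

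The second counter has one role and $n+4$ bits. Its elements are called *markers*. The bits $X_1,\dots,X_n$, most significant first, give a position $i<m$. The other four bits select one of the sixteen concepts $\mathsf{In}_{p,c,b}$ and $\mathsf{Out}_{p,c,b}$. Each of these concepts contains at most one marker for each position.

**Trees.** Binary trees of depth $n$ visit all positions. Each node has one of four *modes*.

| mode $\mu$ | direction $s$ | splits (high half, low half) | leaf values |
|---|---|---|---|
| free | $t$ | (free, free) | $0$ or $1$ |
| eq | $t^-$ | (eq, eq) | $(0,0)$ or $(1,1)$ |
| inc | $t^-$ | (eq, inc) or (inc, wrap) | $(0,1)$ |
| wrap | $t^-$ | (wrap, wrap) | $(1,0)$ |

By induction on the depth, the leaves below a node of mode eq, inc or wrap can spell exactly the pairs of binary numbers $(v,v)$, $(v,v+1)$ or $(1\cdots1,\,0\cdots0)$, respectively.

We declare $t$ transitive and add the following axioms. Unions range over the entries of the table for $\mu$, and $s$ is the direction of $\mu$.

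$$
\begin{aligned}
&\text{(A1)}&& V_j^{\mu,p,c}\sqsubseteq\bigsqcup_{(\mu',\mu'')}\big(\exists s.(V_{j+1}^{\mu',p,c}\sqcap X_{j+1})\sqcap\exists s.(V_{j+1}^{\mu'',p,c}\sqcap\neg X_{j+1})\big)&&(0\le j<n)\\
&\text{(A2)}&& V_j^{\mu,p,c}\sqcap X_j\sqsubseteq\forall s.X_j,\qquad V_j^{\mu,p,c}\sqcap\neg X_j\sqsubseteq\forall s.\neg X_j&&(1\le j\le n)\\
&\text{(A3)}&& V_n^{\mathrm{free},p,c}\sqsubseteq\exists t.\mathsf{Out}_{p,c,0}\sqcup\exists t.\mathsf{Out}_{p,c,1}\\
&\text{(A4)}&& V_n^{\mu,p,c}\sqsubseteq\bigsqcup_{(b,b')}\big(\exists t^-.\mathsf{In}_{p,c,b}\sqcap\exists t^-.\mathsf{In}_{\bar p,c,b'}\big)&&(\mu\ne\mathrm{free})
\end{aligned}
$$

**Comparators.** Neighbouring cells are linked by a common $t$-predecessor, called a *comparator*.

$$
\begin{aligned}
&\text{(A5)}&& \mathsf{Cell}_p\sqsubseteq\exists t.V_0^{\mathrm{free},p,c}\sqcap\exists t^-.\mathsf{Cmp}_{p,d}\\
&\text{(A6)}&& \mathsf{Cmp}_{p,d}\sqsubseteq\exists t.\mathsf{Cell}_{\bar p}\sqcap\exists t^-.(V_0^{\mathrm{inc},p,d}\sqcup V_0^{\mathrm{wrap},p,d})\sqcap\exists t^-.V_0^{\mathrm{eq},p,3-d}\\
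&\text{(A7)}&& \mathsf{Cmp}_{p,d}\sqsubseteq\bigsqcup_{(\delta,\delta')\in H_d}\forall t.\big((\neg\mathsf{Cell}_p\sqcup\delta)\sqcap(\neg\mathsf{Cell}_{\bar p}\sqcup\delta')\big)
\end{aligned}
$$

This completes $\mathcal T_n$. It is a $\mathcal{SOIF}$ TBox with one transitivity axiom.

**The data.** For $\omega=\delta_0\cdots\delta_{h-1}$, the signed ABox $\mathcal B_n(\omega)$ has three parts.

1. It names all markers $\mathit{in}_{p,c,b,i}$ and $\mathit{out}_{p,c,b,i}$, asserting their membership in the second counter and the values of their bits. The marker of value $0$ is the nominal.
2. It forbids all pairs $(\mathit{in}_{p,c,b,i},\ \mathit{out}_{p,c,\bar b,i})$ for $t$.
3. For $j<h$ it asserts $\mathsf{Cell}_{j\bmod2}(a_j)$ and $\delta_j(a_j)$. For $j<h-1$ it asserts $\mathsf{Cmp}_{j\bmod2,1}(a'_j)$, $t(a'_j,a_j)$ and $t(a'_j,a_{j+1})$.

This ABox can be computed in time polynomial in $2^n+h$.

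### 4.2 Correctness of the Encoding

**Proposition 3.** *If $1\le|\omega|\le S$, then $(\mathcal T_n,\mathcal B_n(\omega))$ has a model iff there is an $S$-tiling with initial row $\omega$.*

*Proof.* For $z\in\mathbb Z_S^2$, let $z[c,i]$ be bit $i$ of coordinate $c$.

For "⇒", take a model. Every marker is one of the named ones, since markers are determined by their values. By (A2) and transitivity, a marker required at a leaf has the position spelled by the branch to that leaf. This has two consequences.

(i) Each $x\in\mathsf{Cell}_p$ has, for all $c,i$, a $t$-edge to $\mathit{out}_{p,c,b,i}$ for at least one $b$.

(ii) For each $y\in\mathsf{Cmp}_{p,d}$ there is $z$ such that, with $z'=z+\mathbf e_d$, all the markers $\mathit{in}_{p,c,z[c,i],i}$ and $\mathit{in}_{\bar p,c,z'[c,i],i}$ have $t$-edges to $y$.

Let $x\in\mathsf{Cell}_p$. By (A5), $t(y,x)$ holds for some $y$ as in (ii). By transitivity and the forbidden pairs, the only possible $b$ in (i) is $z[c,i]$. So the bits in (i) are unique, and they define an address $\mathit{ad}(x)\in\mathbb Z_S^2$.

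The same argument applies to every $y$ and $z$ as in (ii). All $t$-successors of $y$ in $\mathsf{Cell}_p$ have address $z$, and all those in $\mathsf{Cell}_{\bar p}$ have address $z+\mathbf e_d$.

By (A5) and (A6), the set of addresses is closed under adding $\mathbf e_1$ and $\mathbf e_2$. It is nonempty, so it is all of $\mathbb Z_S^2$. There are at most $S^2$ cells, so $\mathit{ad}$ is a bijection. By (A7), the tiles of the cells respect $H_1$ and $H_2$. Finally $\mathit{ad}(a_{j+1})=\mathit{ad}(a_j)+\mathbf e_1$, so a translate of this tiling has initial row $\omega$.

For "⇐", take a tiling. Create a cell for each $z=(z_1,z_2)$, give it its tile, and put it in $\mathsf{Cell}_p$ for $p=(z_1+z_2)\bmod2$. To satisfy the counters, make the cells the leaves of a full binary tree of depth $2m$ and arrange the markers in a chain.

Give the cell at $z$ its own two free trees, spelling $z_1$ and $z_2$. For each $d$, add a comparator with $t$-edges to the cells at $z$ and $z+\mathbf e_d$, and with its own two trees spelling these addresses. Let $a_j$ be the cell at $(j,0)$ and $a'_j$ its comparator for $d=1$. Close $t$ transitively.

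All $t$-edges follow the order: In-marker, comparator tree, comparator, cell, free tree, Out-marker. In its own direction, a tree node therefore reaches only its descendants and their markers, which gives (A2). A comparator reaches only its two cells, which gives (A7). If $\mathit{in}_{p,c,b,i}$ reaches the cell at $z$ and that cell is in $\mathsf{Cell}_p$, then $z[c,i]=b$. Hence no forbidden pair is in $t$. The other axioms hold by construction. ∎

### 4.3 From Tilings to Program Size

A rewriting need not be efficiently computable from the query, so the time hierarchy theorem does not directly bound its size. However, a rewriting must be correct on all ABoxes, including those that spell out the rewriting itself. This allows a diagonal argument in the style of [6].

**Theorem 1.** *There are Boolean OMQs $Q_n$, computable in time polynomial in $n$, each consisting of a $\mathcal{SOIF}$ TBox with one transitivity axiom and a single rule (1), such that for all sufficiently large $n$, every rewriting of $Q_n$ into Datalog$^\neg$ or Datalog$^\vee$ has size greater than $2^{n/3}$.*

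*Proof.* We first define a nondeterministic machine $U$. Its inputs are $x_y=\langle\pi,1^n,P,y\rangle$, where $\pi$ describes a deterministic machine, $P$ is a program and $y$ is a bit string. Let $\mathcal A_y$ be the output of $\pi$ on $x_y$. Let $\ell$ be the number of ground atoms over the predicates and constants of $P\cup\mathcal A_\varepsilon$, so that strings of length $\ell$ encode sets of these atoms. The machine computes $\ell$ and proceeds as follows.

- If $|y|<\ell$, it guesses one witness for $P$ and $\mathcal A_{y0}$ and one for $P$ and $\mathcal A_{y1}$. It accepts if both guesses are correct.
- If $|y|=\ell$, it accepts iff $y$ does **not** encode a witness for $P$ and $\mathcal A_\varepsilon$.

Apply Proposition 1 to $U$, build $\mathcal T_n$ for the resulting tiling system, and let $Q_n=Q_{\mathcal T_n}$. Now fix $\pi$ to be a machine that maps an input $x$ with second component $1^n$ to $\mathcal B_n(\omega(x))^+$, in time polynomial in $2^n+|x|$. There is no circularity, because $U$ receives $\pi$ as input.

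Suppose that $P$ is a rewriting of $Q_n$ of size $s\le2^{n/3}$. Then $|\mathcal A_\varepsilon|\le2^{O(n)}$ and $\ell\le2^{O(ns)}$. For $|y|\le\ell$ we get $|\mathcal A_y|\le2^{O(ns)}$, so all runs of $U$ on $x_y$ halt within $T=2^{O(ns^2)}$ steps. The hidden constants do not depend on $n$ or $P$. Since $ns^2=o(2^n)$, we have $\gamma(T)\le S$ for large $n$.

Call $y$ *good* if $P$ and $\mathcal A_y$ have a witness. By Lemma 1 and Propositions 1 and 3, a string $y$ with $|y|\le\ell$ is good iff $U$ accepts $x_y$. So a string shorter than $\ell$ is good iff both its one-bit extensions are. Hence $\varepsilon$ is good iff all strings of length $\ell$ are good. By the second case in the definition of $U$, this holds iff none of them encodes a witness for $P$ and $\mathcal A_\varepsilon$, that is, iff $\varepsilon$ is not good. This is a contradiction. ∎

## 5 Rewriting into Datalog with Negation

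We now show that exponential size suffices for every $\mathcal{SOIQ}$ OMQ $Q$. In this section, "poly" denotes a polynomial in $|Q|$, and $N=|\mathsf{Ind}|$.

By naming subconcepts, we may assume that every concept inclusion is either a Boolean inclusion between concept names and nominals, or has one of the forms

$$A\sqsubseteq\forall r.B,\qquad A\sqsubseteq{\geq}j\,r.B,\qquad A\sqsubseteq{\leq}j\,r.B,$$

where $A,B$ are concept names. For transitive $r$, only the first form and the second with $j=1$ occur. A *type* is a set of concept names and nominals that satisfies the Boolean inclusions. An edge $r(x,y)$ is *counted at $x$* if some axiom $A\sqsubseteq{\leq}j\,r.B$ has $A$ in the type of $x$ and $B$ in the type of $y$.

A *diagram* $\mathcal D$ fixes the truth values of all atoms over $\mathsf{Ind}$. It is *extendable* if, on the names of $\mathcal T$, it is the restriction of a model of $\mathcal T$. A tuple $\vec a$ fails to be a certain answer iff some extendable diagram contains $\mathcal A$, satisfies the rules and omits $\mathsf{goal}(\vec a)$.

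We need a short certificate of extendability. Without role inclusions, each transitive role interacts with the other roles only through types, so we can treat them separately.

### 5.1 Simple Roles

Let $\kappa\le2^{\rm poly}$ be one more than the sum of the numbers in $\mathcal T$. A *coloured type* is a type together with one of $2\kappa^2$ colours.

**Definition 3.** A *port* consists of a set $\rho$ of simple roles, a coloured type for its target, and a flag, either *mutual* or *plain*. A *star* is a coloured type with a list of at most $\kappa$ ports, such that:

- (S1) no port, read as an edge, violates a universal restriction at either end;
- (S2) the number restrictions on simple roles hold at the centre if the ports are read as its distinct neighbours;
- (S3) no edge of a plain port is counted at the target;
- (S4) a mutual port has a different coloured type from every other port.

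A *wiring* is a set of elements with stars, in which some ports are assigned a target of the required coloured type. Distinct ports of one element must have distinct targets. If a mutual port of $x$ with roles $\rho$ has target $y$, then a mutual port of $y$ with the inverse roles $\rho^-$ must have target $x$.

A wiring is *for $\mathcal D$* if it is finite, contains $\mathsf{Ind}$ with the types given by $\mathcal D$, and meets three conditions:

- all ports of individuals are assigned;
- every port edge between two individuals is in $\mathcal D$;
- the simple-role edges of $\mathcal D$ satisfy the universal restrictions, and each one that is counted at an individual is an edge of one of that individual's ports.

The *kind* of a mutual port is $(\theta,\rho,\theta')$, where $\theta$ and $\theta'$ are the coloured types of the centre and the target. Its inverse is $(\theta',\rho^-,\theta)$. By (S4), a star has at most one port of each kind.

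**Definition 4.** A *census* is a nonzero map $w$ from stars to $\mathbb N\cup\{\infty\}$ such that:

- (W1) for each nominal, the stars containing it have total weight $1$;
- (W2) the stars with a port of a given kind have the same total weight as those with a port of the inverse kind;
- (W3) if a star of positive weight has $j$ ports to a coloured type, the stars of that coloured type have total weight at least $j$.

A wiring *fits* $w$ if it has at most $w(\sigma)$ elements with star $\sigma$, for all $\sigma$. For a type $\tau$, we write $w(\tau)$ for the total weight of its stars.

**Lemma 2.** *(a) If a countable model $\mathcal I$ of $\mathcal T$ extends $\mathcal D$, then some wiring for $\mathcal D$ fits a census $w$ such that $\mathcal I$ has exactly $w(\tau)$ elements of each type $\tau$.*

*(b) If a wiring for $\mathcal D$ fits a census $w$, then there is an interpretation with exactly $w(\tau)$ elements of each type $\tau$ that satisfies all axioms without transitive roles and agrees with $\mathcal D$ on concept names and simple roles.*

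*Proof.* (a) For each element $x$, choose a set $\Gamma(x)$ of at most $\kappa$ elements. It contains witnesses for the at-least restrictions on simple roles that apply to $x$, and all neighbours along edges counted at $x$. Give $x$ a port for each $y\in\Gamma(x)$, carrying all simple roles from $x$ to $y$. The port is mutual iff $x\in\Gamma(y)$. Then (S1)–(S3) hold.

For (S4), draw an arc from $y$ to $y'\ne y$ whenever $y,y'\in\Gamma(x)$ for some $x\in\Gamma(y)$. Out-degrees are below $\kappa^2$, so every finite subgraph has a vertex of degree below $2\kappa^2$. By greedy colouring and compactness, the graph has a proper colouring with $2\kappa^2$ colours. This gives (S4).

Counting the elements with each star gives $w$. For the wiring, keep the individuals $a$ and the members of their sets $\Gamma(a)$, and assign each port whose target is kept.

(b) Add elements until exactly $w(\sigma)$ have star $\sigma$. The finitely many assigned ports of a kind are paired with those of the inverse kind. By (W2), the unassigned ports of the two kinds are therefore equinumerous, and we match them. If a kind is its own inverse, we let each unassigned port target its own element. By (S4), the targets of each element remain distinct. By (W3), the plain ports can then be assigned distinct targets too.

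Interpret simple roles by the edges of all ports and of $\mathcal D$. No new edge joins two individuals, because their ports were already assigned. Nominals are correct by (W1). Universal and at-least restrictions hold by (S1), (S2) and the conditions on $\mathcal D$.

Finally, consider an edge $r(x,y)$ counted at $x$. If it comes from $\mathcal D$, it is an edge of a port of $x$. If it comes from a port of $y$, that port is mutual by (S3), so again it is an edge of a port of $x$. Hence (S2) gives the at-most restrictions. ∎

**Lemma 3.** *Every census can be turned into one whose finite values are at most $2^{2^{\rm poly}}$ by changing some positive values to $\infty$.*

*Proof.* Consider (W1) and those equations (W2) whose sides are finite under $w$. They form a system of $e\le2^{\rm poly}$ equations in $v\le2^{2^{\rm poly}}$ unknowns, one for each star of finite weight. Let $w_0\le w$ be a componentwise minimal nonnegative integer solution.

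Pottier [15] shows that the minimal nonzero nonnegative solutions of $e$ homogeneous integer equations have entries at most $(1+a)^e$, where $a$ bounds the sum of the absolute coefficients in each equation. Treating the right-hand side as one more column gives $w_0(\sigma)\le(v+2)^e$.

Change $w(\sigma)$ to $\infty$ whenever $w_0(\sigma)<w(\sigma)$. The difference $w-w_0$ is a nonnegative solution of the homogeneous system. So no changed star occurs in (W1), and each finite equation (W2) has changed stars on both sides or on neither. Condition (W3) persists because weights only grow and the support is unchanged. ∎

### 5.2 Transitive Roles

For a transitive role name $t$, a *$t$-structure* is a set of typed elements with a transitive relation that satisfies the axioms about $t$ and $t^-$.

**Lemma 4.** *Let $\mathcal M$ be a $t$-structure and $X$ a finite set of its elements. There is a $t$-structure with at most $(|X|+2)^{2^{\rm poly}}$ elements that contains $X$, agrees with $\mathcal M$ on $X$, and realizes the same types outside $X$.*

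*Proof.* We use filtration twice, with an unravelling in between.

*Filtration.* Let $\Box^+(x)$ be the set of concept names true at all successors of $x$, and $\Box^-(x)$ the set of those true at all predecessors. Let $\mathit{In}(x)$ be the set of predecessors of $x$ in $X$. Merge the elements outside $X$ that agree on their type and on these three sets, and close the result transitively.

For every edge from $x$ to $y$ we have

$$\Box^+(x)\subseteq\Box^+(y)\cap\mathit{type}(y),\qquad\Box^-(y)\subseteq\Box^-(x)\cap\mathit{type}(x),\qquad \mathit{In}(x)\cup(\{x\}\cap X)\subseteq\mathit{In}(y).$$

These inclusions persist along paths in the quotient. The result is therefore a $t$-structure with no new edge inside $X$. It has at most $|X|+2^{\rm poly}\cdot\nu$ elements, where $\nu$ is the number of distinct sets $\mathit{In}(x)$ for $x\notin X$. We may thus assume that $\mathcal M$ is finite, and it remains to make $\nu$ small.

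*Small sets of witnesses.* Let $k$ be the number of concept names and $f=(k+1)!$. Let $\Diamond(x)$ be the set of concept names true at some successor of $x$. We claim that each $x$ has a set $F(x)$ of at most $f$ successors with this property: every $y\in F(x)\cup\{x\}$ has, for each $B\in\Diamond(y)$, a successor in $F(x)$ that satisfies $B$.

We use induction on $|\Diamond(x)|$. Both $\Diamond$ and the set of successors can only shrink along edges. Among $x$ and its successors with the same value of $\Diamond$, choose $x'$ with an inclusion-minimal set of successors. For each $B\in\Diamond(x)$, put into $F(x)$ a successor $y_B$ of $x'$ that satisfies $B$.

If $\Diamond(y_B)=\Diamond(x)$, then by minimality $y_B$ has the same successors as $x'$, and these include every $y_{B'}$. Otherwise we add $F(y_B)$, which exists by induction. The size bounds satisfy $f_0=0$ and $f_j\le j(1+f_{j-1})$, so $f_j<(j+1)!$. This proves the claim. Define sets $F^-(x)$ of predecessors symmetrically.

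*Unravelling.* Start with all elements of $\mathcal M$, but only the edges inside $X$. Call these elements *initial*, and regard each as a copy of itself.

To expand a copy of $x$ *forward*, form a *bag* consisting of $F(x)\cap X$ and fresh copies of the elements of $F(x)\setminus X$. Join the members of the bag as their originals are joined in $\mathcal M$. Add edges from the expanded element to all members. *Backward* expansion uses $F^-(x)$ and adds edges from all members to the expanded element.

Expand initial elements in both directions. Expand fresh members of forward bags backward, and fresh members of backward bags forward, indefinitely. Then take the transitive closure.

Existential restrictions hold by the choice of $F$ and $F^-$. Mapping copies to originals preserves types and edges. So universal restrictions hold, and there is no new edge inside $X$.

For $x\notin X$, follow the edges of the construction backward from $x$, stopping at elements of $X$. The elements at which we stop determine $\mathit{In}(x)$. If $x$ is initial or a fresh member of a backward bag, the search stays in one backward bag and stops at no more than $f$ elements. Otherwise it covers the forward bag of $x$, the backward bags of its members, and the element that owns that forward bag. The owner is in $X$ or falls under the previous case. So the search stops at no more than $f^2+2f$ elements.

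Thus $\nu\le(|X|+1)^{f^2+2f}$, and a second filtration completes the proof. ∎

### 5.3 Building the Program

A *certificate* for $\mathcal D$ consists of a census $w$, a wiring for $\mathcal D$ that fits $w$, and a finite $t$-structure $\mathcal M_t$ for each transitive role name $t$. Each $\mathcal M_t$ must contain $\mathsf{Ind}$ and agree with $\mathcal D$ there. It must have at most $w(\tau)$ elements of each type $\tau$, and at least one if $w(\tau)>0$.

**Proposition 4.** *Every diagram with a certificate is extendable. Every extendable diagram has a certificate of size $(N+2)^{2^{\rm poly}}$.*

*Proof.* Given a certificate, take the interpretation from Lemma 2(b). For each $t$, the conditions on $\mathcal M_t$ provide a type-preserving surjection $h_t$ from its domain onto $\mathcal M_t$ that fixes $\mathsf{Ind}$. Let $t(x,y)$ hold iff $\mathcal M_t$ has an edge from $h_t(x)$ to $h_t(y)$. This relation is transitive, satisfies the axioms about $t$ and $t^-$, and agrees with $\mathcal D$.

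Conversely, let a model $\mathcal I$ extend $\mathcal D$. We may take it to be countable. Apply Lemma 2(a) and then Lemma 3, and call the resulting census $w$. The wiring still fits $w$.

Let $X$ consist of $\mathsf{Ind}$ and all elements of $\mathcal I$ whose type $\tau$ has $w(\tau)<\infty$. Then $|X|\le N+2^{2^{\rm poly}}$. Apply Lemma 4 to each transitive role of $\mathcal I$ with this $X$. The resulting structures realize the same types as $\mathcal I$, and their elements outside $X$ have types of infinite weight. They therefore complete a certificate of the stated size. ∎

**Theorem 2.** *Every $\mathcal{SOIQ}$ OMQ $Q$ has a Datalog$^\neg$ rewriting of size $2^{{\rm poly}(|Q|)}$. In particular, its data complexity is in coNP.*

*Proof.* By Proposition 4, one fixed nondeterministic machine recognizes the triples $(Q,\mathcal A,\vec a)$ in which $\vec a$ is not a certain answer. It guesses and checks a diagram and a certificate in time $(N+2)^e$, where $e=2^{\rm poly}$.

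We apply the standard simulation of such machines by programs [5, 19], keeping track of its size. The program guesses a tuple $\vec a$ and a linear order on $\mathsf{Ind}$ together with two further constants. It defines the lexicographic successor on $e$-tuples, which address time steps and tape cells. Rules write $Q$, the tables of $\mathcal A$ and $\vec a$ on the initial tape. Further rules guess one transition for each step and derive the resulting configurations.

The program derives $\mathsf{goal}$ for every tuple over $\mathsf{Ind}$, except for the guessed tuple when the run accepts. So $\mathsf{goal}(\vec a)$ is missing from some stable model iff $\vec a$ is not certain. The number and length of the rules are polynomial in $|Q|+e$. ∎

If there are no transitive roles and numbers are unary, there are only $2^{\rm poly}$ stars and certificates have size $(N+2)^{\rm poly}$. The same proof then gives a polynomial rewriting, in agreement with [7, 11]. The blow-up in Theorem 1 is thus caused by its one transitivity axiom.

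## 6 Role Inclusions Prevent Rewriting

In Section 4, the TBox had to count the markers to ensure that all of them were named. This limited their number in terms of the TBox. We now show that, with role inclusions, a fixed TBox can give the same guarantee for any number of individuals.

### 6.1 Channels

For a functional role $r$ and a concept $C$, the *link* $[C,r]$ is the set of $r$-edges that start in $C$. Its converse $[C,r]^-$ is also a link. A *channel* is a transitive role $t$ with a list of links.

To add the link $[C,r]$ to $t$, take a fresh role $r'$ and the axioms

$$r'\sqsubseteq r,\qquad C\sqcap\exists r.\top\sqsubseteq\exists r'.\top,\qquad r'\sqsubseteq t.$$

For the converse link, use $r'\sqsubseteq t^-$ instead. The role $r$ remains simple. Since $r$ is functional, $t$ contains the transitive closure of its links in every model. Conversely, the axioms are satisfied by interpreting $r'$ as $[C,r]$ and $t$ as exactly that closure.

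Below, $\mathsf{pred}$, $\mathsf{next}$, $\mathsf{val}$, $g_1$ and $g_2$ are functional. The roles $\mathsf{pred}$, $g_1$ and $g_2$ are also inverse-functional. We write $x[j]$ for $\mathsf{next}^{j+1}(x)$. An asterisk in place of an index denotes the union over that index.

### 6.2 Closing a Concept

The data contain two chains $a^p_0,\dots,a^p_k$, for $p=0,1$. Only $a^0_0$ and $a^1_0$ occur in the TBox. In the intended model, $a^p_j$ owns a list of $j$ items that point to the first $j$ members of the *other* chain. We will show that the list of any additional chain element is too long.

The concept $\mathsf{Num}^p_u$ holds the elements of chain $p$ with parity $u$. The concept $\mathsf{Item}^p_{uq}$ holds the items in their lists at positions of parity $q$.

$$
\begin{aligned}
&\text{(B1)}&&\mathsf{Num}^p_u\sqsubseteq\{a^p_0\}\sqcup\big(\exists\mathsf{pred}.\mathsf{Num}^p_{\bar u}\sqcap\exists\mathsf{next}.(\mathsf{Item}^p_{u0}\sqcap\exists\mathsf{val}.\{a^{\bar p}_0\})\big)\\
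&\text{(B2)}&&\mathsf{Item}^p_{uq}\sqsubseteq\mathsf{Last}\sqcup\exists\mathsf{next}.(\mathsf{Item}^p_{u\bar q}\sqcap\exists\mathsf{val}.\mathsf{Num}^{\bar p}_*)\\
&\text{(B3)}&&\mathsf{Item}^p_{uq}\sqsubseteq\forall\mathsf{val}.\neg\mathsf{Top}
\end{aligned}
$$

The channel $\mathsf{stop}^p_u$ runs up one list from its last item and down the list of the predecessor. Its links are

$$[\mathsf{Item}^p_{u*}\sqcap\mathsf{Last},\mathsf{val}]^-,\quad[\mathsf{Num}^p_u\sqcup\mathsf{Item}^p_{u*},\mathsf{next}]^-,\quad[\mathsf{Num}^p_u,\mathsf{pred}],$$
$$[\mathsf{Num}^p_{\bar u}\sqcup\mathsf{Item}^p_{\bar u*},\mathsf{next}],\quad[\mathsf{Item}^p_{\bar u*},\mathsf{val}].$$

The channel $\mathsf{step}^p_q$ takes one step in a list and then inspects the list of the value found there. Its links are

$$[\mathsf{Item}^p_{*q},\mathsf{val}]^-,\quad[\mathsf{Item}^p_{*q},\mathsf{next}],\quad[\mathsf{Item}^p_{*\bar q},\mathsf{val}],$$
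$$[\mathsf{Num}^{\bar p}_*\sqcup\mathsf{Item}^{\bar p}_{**},\mathsf{next}],\quad[\mathsf{Item}^{\bar p}_{**}\sqcap\neg\mathsf{Last},\mathsf{val}].$$

Call this TBox $\mathcal T_c$. The signed ABox $\mathcal C_k$ asserts $\mathsf{Num}^p_{j\bmod2}(a^p_j)$ for $j\le k$, and $\mathsf{Top}(a^p_k)$. For $j<k$ it asserts $\mathsf{pred}(a^p_{j+1},a^p_j)$ and $\neg\mathsf{Top}(a^p_j)$. It forbids:

- for $\mathsf{stop}^p_u$, all pairs $(a^{\bar p}_j,a^{\bar p}_j)$;
- for $\mathsf{step}^p_q$ and $j\equiv q\pmod2$, the pair $(a^{\bar p}_j,a^p_j)$ and the pairs $(a^{\bar p}_j,a^{\bar p}_i)$ with $i\le j$.

**Lemma 5.** *$(\mathcal T_c,\mathcal C_k)$ has a finite model. In every model, $\mathsf{Num}^p_*=\{a^p_0,\dots,a^p_k\}$.*

*Proof.* For the finite model, give $a^p_j$ its own list of $j$ items with values $a^{\bar p}_0,\dots,a^{\bar p}_{j-1}$. Mark only the final item as $\mathsf{Last}$, and interpret the channels minimally. Axioms (B1)–(B3) hold.

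A $\mathsf{stop}^p_u$-path from $a^{\bar p}_j$ can only go up the list of $a^p_{j+1}$ and down the list of $a^p_j$. Each return to chain $\bar p$ therefore lowers the index, so there is no loop.

Now consider $\mathsf{step}^p_q$-paths from $a^{\bar p}_j$ with $j\equiv q$. The first three links lead to $a^{\bar p}_{j+1}$, where parity prevents their reuse. The last two lead through the lists of $a^{\bar p}_j$ and $a^{\bar p}_{j+1}$ to individuals $a^p_i$ with $i<j$. No link leaves these. So no forbidden pair occurs.

For the second claim, take any model. We prove the following for $j=0,\dots,k$.

> $(\ast_j)$ For all $p,u$ and every $x\in\mathsf{Num}^p_u\setminus\{a^p_0,\dots,a^p_j\}$, we have $x[i]\in\mathsf{Item}^p_{u,\,i\bmod2}$ for all $i\le j$, and $\mathsf{val}(x[j])=a^{\bar p}_j$.

Axiom (B1) gives $(\ast_0)$. Assume $(\ast_j)$ with $j<k$, and let $x\in\mathsf{Num}^p_u\setminus\{a^p_0,\dots,a^p_{j+1}\}$.

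*The list continues.* Let $x'=\mathsf{pred}(x)\in\mathsf{Num}^p_{\bar u}$. Since $\mathsf{pred}$ is injective, $x'\notin\{a^p_0,\dots,a^p_j\}$. So $(\ast_j)$ applies to both $x$ and $x'$. If $x[j]$ were in $\mathsf{Last}$, then

$$a^{\bar p}_j,\ x[j],\dots,x[0],\ x,\ x',\ x'[0],\dots,x'[j],\ a^{\bar p}_j$$

would be a forbidden $\mathsf{stop}^p_u$-path. Hence $x[j]\notin\mathsf{Last}$. This holds for every such $x$, in both chains.

*The next value is correct.* Let $q=j\bmod2$. By (B2), $x[j+1]$ is in $\mathsf{Item}^p_{u\bar q}$ and has a value $y\in\mathsf{Num}^{\bar p}_*$. The sequence $a^{\bar p}_j,\ x[j],\ x[j+1],\ y$ is a $\mathsf{step}^p_q$-path, so $y\notin\{a^{\bar p}_0,\dots,a^{\bar p}_j\}$.

Suppose that $y\ne a^{\bar p}_{j+1}$. Then $(\ast_j)$ and the previous step apply to $y$, giving $\mathsf{val}(y[j])=a^p_j$ and $y[j]\notin\mathsf{Last}$. The path thus continues through $y[0],\dots,y[j]$ to $a^p_j$, which is forbidden. So $y=a^{\bar p}_{j+1}$, and $(\ast_{j+1})$ holds.

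By $(\ast_k)$, any element of $\mathsf{Num}^p_*$ outside $\{a^p_0,\dots,a^p_k\}$ has an item whose value is in $\mathsf{Top}$. This contradicts (B3). ∎

### 6.3 Tiling with a Fixed TBox

Fix a tiling system and let $S=2^{k+1}$. A cell in $\mathsf{Cell}_p$ stores its address in a list of $k+1$ positions, indexed by chain $p$. The concept $B_c$ holds a bit of coordinate $c$, least significant first. The concept $K_c$ holds the carry for incrementing that coordinate. We extend $\mathcal T_c$ by:

$$
\begin{aligned}
&\text{(B4)}&&\mathsf{Cell}_p\sqsubseteq\exists g_1.\mathsf{Cell}_{\bar p}\sqcap\exists g_2.\mathsf{Cell}_{\bar p}\sqcap\exists\mathsf{next}.(\mathsf{Pos}^p_0\sqcap K_1\sqcap K_2\sqcap\exists\mathsf{val}.\{a^p_0\})\\
&\text{(B5)}&&\mathsf{Pos}^p_q\sqsubseteq\exists\mathsf{val}.\mathsf{Top}\sqcup\exists\mathsf{next}.(\mathsf{Pos}^p_{\bar q}\sqcap\exists\mathsf{val}.\mathsf{Num}^p_*)\\
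&\text{(B6)}&&\mathsf{Pos}^p_q\sqcap B_c\sqcap K_c\sqsubseteq\forall\mathsf{next}.K_c,\qquad\mathsf{Pos}^p_q\sqcap\neg(B_c\sqcap K_c)\sqsubseteq\forall\mathsf{next}.\neg K_c\\
&\text{(B7)}&&\mathsf{Pos}^p_q\sqcap\neg B_1\sqcap\neg B_2\sqcap(\exists\mathsf{val}.\mathsf{Top}\sqcup\exists\mathsf{next}.\mathsf{Zero})\sqsubseteq\mathsf{Zero}\\
&\text{(B8)}&&\mathsf{Cell}_p\sqcap\exists\mathsf{next}.\mathsf{Zero}\sqsubseteq\{o\}
\end{aligned}
$$

Further axioms say that each cell has exactly one tile, related by $H_d$ to the tile of its $g_d$-successor.

Let $E_{d,c}$ be the exclusive or of $B_c$ and $K_c$ if $c=d$, and $B_c$ otherwise. For a concept $C$, write $C^{(1)}=C$ and $C^{(0)}=\neg C$. We add two families of channels.

- $\mathsf{walk}^p_q$ has the links $[\mathsf{Pos}^p_q,\mathsf{val}]^-$, $[\mathsf{Pos}^p_q,\mathsf{next}]$ and $[\mathsf{Pos}^p_{\bar q},\mathsf{val}]$.
- $\mathsf{copy}^p_{d,c,b}$ has the links $[\mathsf{Pos}^p_*\sqcap E_{d,c}^{(b)},\mathsf{val}]^-$, $[\mathsf{Cell}_p\sqcup\mathsf{Pos}^p_*,\mathsf{next}]^-$, $[\mathsf{Cell}_p,g_d]$, $[\mathsf{Cell}_{\bar p}\sqcup\mathsf{Pos}^{\bar p}_*,\mathsf{next}]$ and $[\mathsf{Pos}^{\bar p}_*\sqcap B_c^{(\bar b)},\mathsf{val}]$.

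The resulting $\mathcal{SHOIF}$ TBox $\mathcal T^*$ does not depend on $k$.

For $\omega=\delta_0\cdots\delta_{h-1}$, the signed ABox $\mathcal C_k(\omega)$ extends $\mathcal C_k$ as follows.

- For $\mathsf{walk}^p_q$, it forbids $(a^p_j,a^p_i)$ whenever $j\equiv q\pmod 2$ and $i\ne j+1$.
- For $\mathsf{copy}^p_{d,c,b}$, it forbids all pairs $(a^p_j,a^{\bar p}_j)$.
- It asserts a $g_1$-path $o=o_0,\dots,o_{h-1}$ with $\mathsf{Cell}_{j\bmod2}(o_j)$ and $\delta_j(o_j)$.

**Proposition 5.** *If $1\le|\omega|\le S$, then $(\mathcal T^*,\mathcal C_k(\omega))$ has a model iff there is an $S$-tiling with initial row $\omega$.*

*Proof.* For "⇒", let $x\in\mathsf{Cell}_p$. We claim that $x[j]\in\mathsf{Pos}^p_{j\bmod2}$ and $\mathsf{val}(x[j])=a^p_j$ for all $j\le k$. For $j=0$ this is (B4). If it holds for $j<k$, then (B5) provides $x[j+1]$. Its value is some $a^p_i$ by Lemma 5, and the $\mathsf{walk}$ channel forces $i=j+1$.

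The bits at $x[0],\dots,x[k]$ define an address $\mathit{ad}(x)\in\mathbb Z_S^2$. By (B4) and (B6), the truth value of $E_{d,c}$ at $x[j]$ is bit $j$ of coordinate $c$ of $\mathit{ad}(x)+\mathbf e_d$. If $g_d(x)$ had a different bit there, a $\mathsf{copy}$ channel would connect $a^p_j$ to $a^{\bar p}_j$. Hence $\mathit{ad}(g_d(x))=\mathit{ad}(x)+\mathbf e_d$. In particular, every address occurs.

By (B7) and (B8), only $o$ has address $(0,0)$. Two cells with the same address thus reach $o$ by the same sequence of $g_1$- and $g_2$-steps. These roles are injective, so the two cells are equal. The cells therefore form the torus, and their tiles give the required tiling.

For "⇐", take the finite model from Lemma 5 and add the tiled torus, with origin $o$ and with cells coloured like a chessboard. Give each cell its own list with the correct values, bits and carries. Interpret $\mathsf{Zero}$ and the channels minimally. All axioms hold, and the links of $\mathsf{stop}$ and $\mathsf{step}$ are unchanged.

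A $\mathsf{walk}^p_q$-path from $a^p_j$ with $j\equiv q$ reaches no individual except $a^p_{j+1}$. A $\mathsf{copy}^p_{d,c,b}$-path from $a^p_j$ crosses at most one $g_d$-edge and ends if it reaches chain $\bar p$. The cell it enters has $b$ as bit $j$ of coordinate $c$. The path can leave that cell's list only at a position with bit $\bar b$, so it does not reach $a^{\bar p}_j$. ∎

We now obtain the main result of this section.

**Theorem 3.** *There is a Boolean OMQ with a $\mathcal{SHOIF}$ TBox and rules of the form (1) whose data complexity is coNExpTime-complete. It has no rewriting into Datalog$^\neg$ or Datalog$^\vee$.*

*Proof.* Apply Proposition 1 to an exponential-time machine for a NExpTime-complete language, and build $\mathcal T^*$ for the resulting tiling system. For an input $x$, some $k$ polynomial in $|x|$ makes $S=2^{k+1}$ large enough.

By Lemma 1 and Proposition 5, the machine accepts $x$ iff $\mathsf{goal}$ is not certain for $Q_{\mathcal T^*}$ over $\mathcal C_k(\omega(x))^+$. This ABox is computable in polynomial time, which proves hardness. Membership is Proposition 2.

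A rewriting would place the query in coNP and so imply NP = NExpTime. This contradicts the nondeterministic time hierarchy theorem. ∎

Programs with both disjunction and negation are in $\Pi^p_2$ in data complexity [5]. They cannot express this query unless NExpTime $=\Sigma^p_2$.

The TBox $\mathcal T^*$ is an OWL 2 DL ontology, and OWL 2 allows negative assertions on transitive properties [21]. Negative concept assertions can be removed as in Lemma 1. The same reduction therefore gives a result without rules.

**Corollary 1.** *There is a fixed OWL 2 DL ontology for which it is NExpTime-complete to decide consistency with a given set of class-name assertions, object property assertions and negative object property assertions.*

## 7 Conclusions and Future Work

The polynomial rewritings of [1, 7, 11] do not extend to logics with nominals, inverses and counting once DL-safe rules may inspect a transitive role. Without role inclusions, exponential size is necessary and sufficient for Datalog$^\neg$. With them, a rewriting need not exist. Neither failure can be seen from combined complexity, and the first cannot be seen from data complexity either.

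Two questions remain open. Theorem 3 uses several transitive roles, and we do not know whether $\mathcal{SHOIF}$ OMQs with only one are always rewritable. We also have no unconditional size bound against programs that combine disjunction with negation, since the diagonal argument needs witnesses that can be checked deterministically.

## References

[1] S. Ahmetaj, M. Ortiz, M. Šimkus. Polynomial rewritings from expressive description logics with closed predicates to variants of Datalog. *Artificial Intelligence* 280:103220, 2020. arXiv:1912.07475.

[2] B. Bednarczyk. Data complexity in expressive description logics with path expressions. *IJCAI*, 2024. arXiv:2406.07095.

[3] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4), 2014.

[4] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

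[5] E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33(3), 2001.

[6] L. Fortnow, R. Santhanam. New non-uniform lower bounds for uniform classes. *CCC*, 2016.

[7] T. Gogacz, S. Lukumbuzya, M. Ortiz, M. Šimkus. Datalog rewritability and data complexity of ALCHOIF with closed predicates. *KR*, 2020.

[8] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artificial Intelligence* 213, 2014.

[9] Y. Kazakov. RIQ and SROIQ are harder than SHOIQ. *KR*, 2008.

[10] R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6(3), 1977.

[11] S. Lukumbuzya, M. Ortiz, M. Šimkus. Datalog rewritability and data complexity of ALCHOIQ with closed predicates. *Artificial Intelligence* 330:104099, 2024.

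[12] C. Lutz. The complexity of conjunctive query answering in expressive description logics. *IJCAR*, 2008.

[13] B. Motik, U. Sattler, R. Studer. Query answering for OWL-DL with rules. *Journal of Web Semantics* 3(1), 2005.

[14] N. Ngo, M. Ortiz, M. Šimkus. Closed predicates in description logics: results on combined complexity. *KR*, 2016.

[15] L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. *RTA*, 1991.

[16] I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information* 14(3), 2005.

[17] I. Pratt-Hartmann. Data-complexity of the two-variable fragment with counting quantifiers. *Information and Computation* 207(8), 2009. arXiv:0806.1636.

[18] S. Rudolph. Undecidability results for database-inspired reasoning problems in very expressive description logics. *KR*, 2016.

[19] J. Schlipf. The expressive powers of the logic programming semantics. *JCSS* 51(1), 1995.

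[20] S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001.

[21] B. Motik, P. Patel-Schneider, B. Parsia (eds.). *OWL 2 Web Ontology Language: Structural Specification and Functional-Style Syntax*, second edition. W3C Recommendation, 2012.
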